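# Convergence of the Factorized Distribution Algorithm with Samples of Square Root Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Factorized Distribution Algorithm (FDA) optimizes an additively decomposed function of $n$ bits with $m$ sub-functions. Mühlenbein stated that a sample size of $O(nm\ln nm)$ suffices whenever the running intersection property holds. We show that this statement is false, and we replace it by a nearly tight theorem. Suppose that the sub-functions have bounded values, size and overlap, and that the fitness falls at least linearly with the distance from the optimum. Then FDA with Boltzmann selection converges to the optimum with sample size $\sqrt n\,(\ln n)^{O(1)}$, using $n(\ln n)^{O(1)}$ evaluations. No mutation or smoothing is needed. With at most $\sqrt n/9$ samples FDA fails for every selection rule. Neither the bound on the overlap nor the growth condition can be dropped. For polynomial sample sizes we determine the required growth constant up to a factor $O(\ln\ln n)$.

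**Keywords**

Estimation of distribution algorithms, Boltzmann selection, running intersection property, sample complexity, genetic drift

## 1 Introduction

An *Estimation of Distribution Algorithm* (EDA) samples points from a model, selects good ones and fits a new model to them. FDA takes the structure of its model from an additive decomposition of the fitness function. Under the running intersection property and with infinite samples, it passes exactly through the Boltzmann distributions and so converges to the optima (Mühlenbein et al., 1999).

For finite samples the closest earlier result is the bound $O(nm\ln nm)$ of Mühlenbein (2009, theorem 10 and corollary 2). Its proof adds up the errors of successive generations. But selection can multiply an old error by an exponentially large factor, and we will see that the statement itself fails.

Much more is known for models without dependencies (Krejca and Witt, 2018). Approximate calculations predict a critical sample size near $\sqrt n$ (Harik et al., 1999; Shapiro, 2005). Witt (2019) proved that the threshold has order $\sqrt n\ln n$ for the univariate algorithm with truncation selection and no frequency borders on OneMax. In that setting his logarithmic factor is sharper than ours. Rigorous work on models with dependencies has concentrated on particular test functions, see for instance Doerr and Krejca (2023). Wright and Pulavarty (2005) treat general decompositions, but first reconstruct the function by probing. The finite population guarantees of Malo et al. (2026) take a bound on the sampling error of the algorithm as an input.

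We prove a square root law for FDA on a general class of functions with overlapping scopes. We know of no published sublinear bound in this setting. The main difficulty is that wrong configurations of shared variables become rare before they die out. FDA then estimates conditional probabilities from a handful of points, however large the sample is.

Section 2 defines the algorithm. Section 3 gives the counterexample and the convergence theorems. Section 4 contains the lower bounds. The longer proofs are in the appendices.

## 2 The factorized distribution algorithm

All variables are binary, and $x_S$ denotes the restriction of $x$ to the index set $S$.

**Definition 1** *An additively decomposed function (ADF) of type $(k,d)$ is a function*
$$f(x)=\sum_{j=1}^m f_j(x_{S_j}),\qquad 0\le f_j\le1,$$
*where each scope $S_j$ has at most $k$ variables, and each variable lies in at least one and at most $d$ scopes. Put*
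$$D_j=S_1\cup\dots\cup S_j,\qquad B_j=S_j\setminus D_{j-1},\qquad C_j=S_j\cap D_{j-1}.$$
*The running intersection property (RIP) holds if every $B_j$ is nonempty and every nonempty $C_j$ is contained in some $S_i$ with $i<j$.*

We assume the RIP throughout, so $m\le n$. A *cell* of scope $j$ is an event $\{x_{C_j}=c,\ x_{B_j}=b\}$. A *model* is a distribution satisfying
$$q(x)=\prod_{j=1}^m q(x_{B_j}\mid x_{C_j}).$$
It is sampled by drawing $x_{B_1},x_{B_2},\dots$ in turn.

We use two standard consequences of the RIP (Lauritzen, 1996; Mühlenbein et al., 1999). Every distribution proportional to a product of nonnegative functions of the $x_{S_j}$ is a model. This includes the Boltzmann distribution $p_\beta\propto e^{\beta f}$. Also, the model built from the conditional frequencies of a population gives each cell its relative frequency in that population.

**FDA$(N,\Lambda)$**

- **STEP 0:** Set $t\Leftarrow0$ and $\beta_0=0$. Let $q_0$ be uniform.
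- **STEP 1:** Draw $N$ points from $q_t$. Let $\hat\sigma_t$ be the standard deviation of their fitness values, and set $\eta_t=1/(\Lambda(\hat\sigma_t+\sqrt n))$.
- **STEP 2:** Draw $N$ new points $X^1,\dots,X^N$ from $q_t$.
- **STEP 3:** Select from them $N$ times with replacement, with probabilities proportional to $e^{\eta_tf(X^i)}$.
- **STEP 4:** Build $q_{t+1}$ from the conditional frequencies of the selected points.
- **STEP 5:** Set $\beta_{t+1}=\beta_t+\eta_t$ and $t\Leftarrow t+1$. Go to **STEP 1**.

Steps 2 to 4 form the process analyzed by Mühlenbein (2009). As in his proof, there is no elitism. Step 1 only fixes the annealing schedule. It is a damped form of the standard deviation schedule of Mahnig and Mühlenbein (2001).

For $t\ge1$ the probability of a cell is a multiple of $1/N$. A cell of probability zero never returns.

## 3 Convergence of FDA with finite samples

### 3.1 The running intersection property is not enough

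Theorem 10 of Mühlenbein (2009) allows arbitrary steps $\eta_t$, provided that at least $N/4$ different points are selected in each generation. For $g=2n$ and
$$N\ge\frac{16\ln2}{\epsilon}\,nm\Big(2^k\ln2+\ln\frac{2nm}{\delta}\Big)$$
it asserts that an optimum $x^*$ satisfies $|p_{\beta_g}(x^*)-q_g(x^*)|^2\le\epsilon$ with probability at least $1-\delta$.

**Example 1:** Let
$$f(z,u_1,\dots,u_{n-1})=\sum_{i=1}^{n-1}z\,(u_i-3/4).\tag{1}$$
Up to an additive constant this is an ADF of type $(2,n-1)$ with the RIP. Its optimum $x^*$ is the string of ones. Take $\eta_t=1$ and any polynomially bounded $N\ge n^2$. The following statements hold with probability $1-o(1)$.

In the first sample about half of the points have $z=0$ and fitness $0$. By Hoeffding's inequality all others have fitness at most $-n/8$, so none of them is selected. Hence
$$q_{2n}(x^*)=0,\qquad\text{whereas}\qquad p_{2n}(x^*)\ge1-2^ne^{-2n}.$$

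The side condition holds as well. After the first generation selection is neutral, so the frequency of each $u_i$ is a martingale. By Azuma's inequality all these frequencies stay at $1/2+o(1)$ for $2n$ generations. The strings in each sample are therefore distinct. The fraction of them that is selected is $(1-e^{-2})/2+o(1)$ in the first generation and $1-e^{-1}+o(1)$ later. Both numbers exceed $1/4$.

Thus theorem 10 and corollary 2 of that paper are false, and a correct theorem needs further hypotheses.

### 3.2 Sample complexity for FDA

**Definition 2** *The function $f$ has growth constant $\Delta\in(0,1]$ at $x^*$ if*
$$f(x^*)-f(x)\ge\Delta\cdot\operatorname{dist}(x,x^*)\quad\text{for all }x,$$
*where* dist *is the Hamming distance.*

For $0<\delta<1$ we write
$$L=3+\ln\frac{nN}{\delta},\qquad G=\lceil\Lambda L^5\sqrt n\,\rceil .$$
The letter $\alpha$ denotes a sufficiently large constant depending only on $k$ and $d$. Our main result follows.

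**Theorem 1** *Let $f$ be an ADF of type $(k,d)$ with the RIP and with growth constant $\Delta$ at $x^*$. Let*
$$\Lambda\ge L^{\alpha/\Delta},\qquad N\ge\Lambda^2\sqrt n .$$
*Then with probability at least $1-\delta$, FDA$(N,\Lambda)$ reaches $q_t(x^*)=1$ within $G$ generations.*

The proof is in appendix A. Take $\delta=1/n$, $\Lambda=(4\ln n)^{\alpha/\Delta}$ and $N=\lceil\Lambda^2\sqrt n\rceil$. For large $n$ we have $L\le4\ln n$, which gives the corollary.

**Corollary 1** *For fixed $k$, $d$ and $\Delta$, a sample size of $\sqrt n(\ln n)^{O(1)}$ suffices for convergence to the optimum with probability $1-1/n$. The run takes $\sqrt n(\ln n)^{O(1)}$ generations and $n(\ln n)^{O(1)}$ evaluations.*

For fixed $k$ we have $m=\Theta(n)$. The earlier statement then asks for a sample size of order $n^2\ln n$, and for order $n^3\ln n$ evaluations.

**Example 2:** Suppose $x^*$ maximizes each $f_j$, with a gap of at least $\gamma$ to all other configurations of the scope. Then we may take $\Delta=\gamma/k$. This covers concatenated traps, and traps that overlap along a chain or a tree of bounded degree. These functions can have exponentially many local optima. For concatenated traps, Mühlenbein (2009, table 5) measured sample sizes $375, 500, 800, 1200$ at $n=50,100,200,400$, which is close to square root growth.

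Without any growth condition, FDA still follows the Boltzmann distribution factor by factor.

**Theorem 2** *Let $f$ be any ADF of type $(k,d)$ with the RIP, and let*
$$\Lambda\ge L^\alpha,\qquad N\ge\Lambda^2\sqrt n.\tag{2}$$
*With probability at least $1-\delta$ the following holds for all $t$ with $0<\beta_t\le\ln\Lambda/(60kd)$. We have $t=O(\Lambda(1+\beta_t)\sqrt n)$, and*
$$q_t(x)\propto\exp\Big(\beta_tf(x)+\sum_jh_j(x_{S_j})\Big)\quad\text{with }|h_j|\le\Lambda^{-1/4}.$$
*The mean fitness under $q_t$ is at least $\max f-n/\beta_t$.*

So on every such function, $\sqrt n(\ln n)^{O(1)}$ samples bring the mean fitness within $o(n)$ of the optimum.

## 4 Lower bounds on the sample size

The exponent $1/2$ cannot be improved on any function with a unique optimum.

**Theorem 3** *Take any factorization with the RIP. Replace step 3 by an arbitrary rule that selects $N$ times from $X^1,\dots,X^N$. If $N\le\sqrt n/9$, then for each string $x$ the probability that $x$ is ever generated is at most $2^{1-n/4}$.*

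**Proof:** Let $0<p<1$ and $Z=\mathrm{Bin}(N,p)/(Np)$. Its variance is $v=(1-p)/(Np)$, and $\mathbb E(Z-1)^3\le v^2$. By the Cauchy–Schwarz inequality,
$$1-\mathbb E\sqrt Z=\tfrac12\mathbb E(\sqrt Z-1)^2\ge\tfrac14\mathbb E\frac{(Z-1)^2}{Z+1}\ge\frac{v^2}{4(2v+v^2)}\ge\frac{\min(v,1)}{12}.$$
If $p\ge e^{-N}$, then $\min(v,1)\ge\ln(1/p)/N$. If $p<e^{-N}$, then $\mathbb E\sqrt Z\le\sqrt{Np}\le p^{1/4}$. In both cases, and trivially for $p=1$,
$$\mathbb E\sqrt Z\le p^{1/(12N)}.\tag{3}$$

Suppose first that the number of times each index is selected is fixed in advance, and let $\hat q$ be the resulting model. Reveal the blocks $B_1,B_2,\dots$ of all points in turn. Given the earlier blocks, the $j$th factor of $\hat q(x)$ is zero or a fixed convex combination of at most $N$ independent Bernoulli variables with mean $q_t(x_{B_j}\mid x_{C_j})$. By symmetry and concavity, its expected square root is largest for $N$ equal coefficients. So (3) applies to each factor. There are at most $4^N$ vectors of multiplicities. Summing over them gives, for any selection rule,
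$$\mathbb E\big[\sqrt{q_{t+1}(x)}\,\big|\,\text{past}\big]\le4^Nq_t(x)^{1/2+1/(12N)}.$$

Let $T$ be the first time with $q_t(x)>2^{-n/2}$. Before $T$ the right side is at most $\frac12\sqrt{q_t(x)}$, since $n\ge81N^2$. The maximal inequality for nonnegative supermartingales gives $\Pr(T<\infty)\le2^{-n/4}$. The expected number of copies of $x$ generated before $T$ is at most $2N\sum_t2^{-t}2^{-3n/4}\le2^{-n/4}$. ◇

The growth condition is needed too.

**Theorem 4** *Let (2) hold and let $L\le n/50$. There is an ADF of type $(3,2)$ with the RIP and with growth constant $1/(5000L)$ on which, with probability at least $1-\delta$, FDA$(N,\Lambda)$ never generates the optimum.*

The proof is in appendix B. To compare it with theorem 1, fix $a>1/2$ and take $N=\lceil n^a\rceil$, $\Lambda=(N/\sqrt n)^{1/2}$ and $\delta=1/n$. FDA succeeds whenever $\Delta$ exceeds a constant multiple of $\ln\ln n/\ln n$. It can fail when $\Delta$ has order $1/\ln n$.

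**Example 3:** The bound on $d$ cannot be dropped either. The function (1) has growth constant $1/8$. Run FDA$(N,\Lambda)$ with $\delta=1/n$, $1\le\Lambda\le n^{1/3}$ and a polynomially bounded $N\ge\Lambda^2\sqrt n$. Consider the first $T=\lceil\Lambda L^2\rceil$ generations.

By Hoeffding's inequality, with probability $1-o(1)$ the fitness of every sampled point with $z=1$ is within $L\sqrt n$ of its conditional mean. This mean therefore rises by at most $L\sqrt n$ per generation. Likewise the share of $z=1$ rises by at most $L/\sqrt N$ per generation. So all points with $z=1$ have fitness at most $-n/8$, and their share stays below $2/3$. Since $\eta_t\ge1/(2\Lambda n)$, the expected share shrinks by a factor $1-\Omega(1/\Lambda)$ per generation while these bounds hold. By Markov's inequality it is zero at time $T$ with probability $1-o(1)$.

**Summary:** For fixed $k$, $d$ and $\Delta$, the sample size needed by FDA is $\sqrt n$ up to a power of $\ln n$. If the overlap is unbounded or the growth is too weak, much larger samples can fail.

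## 5 Conclusion and Outlook

The RIP makes FDA exact for infinite samples, but it does not protect the cells of the optimum in a finite sample. Bounded overlap and linear growth do protect them, and FDA then needs only a nearly linear number of evaluations.

The results are asymptotic. The exponent $\alpha/\Delta$ is large, and we have not tried to optimize $\alpha$. Theorem 1 does not cover functions with several optima, such as Ising chains without a field. For those we have only the approximation of theorem 2. It also remains open whether the factor $\ln\ln n$ between theorems 1 and 4 can be removed.

## A Proof of theorems 1 and 2

The proof uses four lemmas and borrows several familiar devices. Martingale bounds on genetic drift are standard for univariate EDAs (Doerr and Zheng, 2020). The square root length of the schedule is related to the cooling schedules of Štefankovič et al. (2009). Lemma 3 uses an auxiliary gamma variable, as in James et al. (2009), and the fractional moment method. Lemma 4 combines the argument of Peierls (1936) with the exchange of two copies along a cluster (van den Berg, 1993).

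We assume (2). Implied constants depend on $k$ and $d$, but not on $\alpha$ or $\Delta$. Since $L\ge\ln\Lambda\ge\alpha$, we may assume that $L$ exceeds any such constant and that $\Lambda$ exceeds any fixed power of $L$. We have
$$\Lambda,G\le N\le e^L,\qquad e^{-L}\le\eta_t\le\bar\eta:=1/(\Lambda\sqrt n).$$
Every cell of positive probability under $q_t$ has probability at least $1/N$.

A quantity is *negligible* if it is $e^{-\Omega(L^2)}$. An assertion holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability. A sum of $e^{O(L)}$ negligible terms is negligible, and in particular smaller than $\delta$.

**The forest.** For each $j$ with $C_j\ne\emptyset$ choose a parent $i<j$ with $C_j\subseteq S_i$. This defines a forest of degree at most $kd$ on the scopes. The scopes containing a variable of $B_j$ form a connected set with root $j$. For a set $J$ of scopes let $V(J)=\bigcup_{j\in J}S_j$. A connected set of size $\ell$ is traced by a walk with fewer than $2\ell$ steps. Hence there are at most $c_0^\ell$ ways to choose a connected set $J\ni j$ of size $\ell$ together with values on $V(J)$, where $c_0=2^k(kd)^2$.

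Let $F_j$ be the sum of the sub-functions of $j$ and its descendants. Under a model, given $x_{D_{j-1}}$, the pair $(x_{B_j},F_j)$ is independent of $f-F_j$, and its law depends only on $x_{C_j}$.

**The errors.** Let $W=e^{\eta_tf}/\mathbb E_{q_t}e^{\eta_tf}$. Then $r_t=Wq_t$ is the model that an infinite sample would produce from $q_t$. For a cell $y=(c,b)$ define
$$\xi_t(y)=\frac{q_{t+1}(b\mid c)}{r_t(b\mid c)},\qquad M_t(y)=\prod_{s<t}\xi_s(y),$$
with $\xi_t(y)=0$ if $q_{t+1}(y)=0$. Let $y_j(x)$ be the cell of scope $j$ that contains $x$. By induction,
$$q_t(x)\propto e^{\beta_tf(x)}\prod_jM_t(y_j(x)).\tag{4}$$

### A.1 Frequent cells

For a model $q$ let $\sigma^2$ be the variance of $f$, and put $v=\sigma+\sqrt n$. The centered fitness $\bar f=f-\mathbb E_qf$ is the sum of the martingale differences
$$A_j=\mathbb E_q[f\mid x_{D_j}]-\mathbb E_q[f\mid x_{D_{j-1}}]=\mathbb E_q[F_j\mid x_{S_j}]-\mathbb E_q[F_j\mid x_{C_j}].$$
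Let $a_j$ be the maximum of $|A_j|$ on the support of $q$. We call $q$ *tame* if $\sum_ja_j^2\le\Lambda v^2$.

**Lemma 1** *Let $q=q_t$ be tame. Then w.o.p. the step $\eta=\eta_t$ satisfies*
$$\frac1{2\Lambda v}\le\eta\le\frac2{\Lambda v}.\tag{5}$$
*Given such a step, the following hold for $r=r_t$.*

*(a) $\mathbb E_qW^2\le2$ and $q(W\notin[1/2,2])\le e^{-L^6}$.*

*(b) $\mathbb E_rf-\mathbb E_qf\ge\eta(\sigma^2-1)/4$.*

*(c) For an event $y$ depending on one scope, put $\zeta_t(y)=q_{t+1}(y)-r(y)$. Then $|\mathbb E\zeta_t(y)|\le3/N$, and w.o.p. $|\zeta_t(y)|\le L/\sqrt N$.*

**Proof:** The Azuma–Hoeffding inequality gives
$$\mathbb E_qe^{\lambda\bar f}\le e^{\lambda^2\Lambda v^2/2}\quad\text{for all real }\lambda.\tag{6}$$
So w.o.p. $|\bar f|\le L\sqrt\Lambda\,v$. As $|\bar f|\le n$, truncation at this level changes the first two moments negligibly. By Bernstein's inequality, the sample means of $\bar f/v$ and $\bar f^2/v^2$ in step 1 are w.o.p. within $1/100$ of their expectations, because $N/(L^2\Lambda)\ge L^2$. Then $|\hat\sigma_t-\sigma|\le v/5$, which gives (5).

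By (5) and (6),
$$1\le\mathbb E_qe^{\eta\bar f}\le e^{2/\Lambda},\qquad\mathbb E_qe^{2\eta\bar f}\le e^{8/\Lambda},\qquad q(\eta|\bar f|>1/2)\le2e^{-\Lambda/32}.$$
This proves (a). For (b) write
$$\mathbb E_rf-\mathbb E_qf=\mathbb E_q[\bar f(e^{\eta\bar f}-1)]\big/\mathbb E_qe^{\eta\bar f}.$$
The integrand in the numerator is nonnegative, and it is at least $\eta\bar f^2/2$ when $\eta|\bar f|\le1/2$. The remaining event contributes at most $1$ to $\sigma^2$.

For (c) let $\bar W$ and $Y$ be the means of $W$ and $W(1_y-r(y))$ over $X^1,\dots,X^N$. Given these points, $Nq_{t+1}(y)$ is binomial with success probability $r(y)+Y/\bar W$. We have
$$Y/\bar W=Y+(1-\bar W)Y+(1-\bar W)^2\,Y/\bar W.$$
Here $\mathbb EY=0$, $\mathbb EY^2\le2/N$, $\mathbb E(1-\bar W)^2\le1/N$ and $|Y/\bar W|\le1$. This bounds the expectation. For the tail, truncate $W$ at $2$, which by (a) has a negligible effect. Then apply Hoeffding's inequality to $Y$, to $\bar W$ and to the binomial variable. ◇

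Let $\tau$ be the first time at which $q_t$ is not tame, or $G$ if that is smaller. Put $\theta=\Lambda^{-1/30}$.

**Lemma 2** *W.o.p. (5) holds in all generations before $\tau$, and the following hold for all $t\le\tau$ and all cells $y$.*

*(a) $|\sum_{s<t}\zeta_s(y)|\le\Lambda^{-1/3}$.*

*(b) If $r_s(y)\ge\theta$ for all $s<t$, then $|\ln M_t(y)|\le\Lambda^{-1/4}$.*

*(c) $t=O(\Lambda(1+\beta_t)\sqrt n)$. In particular $t<G$ if $\beta_t\le L^4+1$.*

**Proof:** Replace $\zeta_s$ by zero if $s\ge\tau$, if (5) fails, or if $|\zeta_s|>L/\sqrt N$. W.o.p. nothing changes before $\tau$. The conditional means are now at most $4/N$ in absolute value. For a given predictable sequence $|\omega_s|\le1$, Azuma's inequality shows that w.o.p., for all $t$,
$$\Big|\sum_{s<t}\omega_s\zeta_s\Big|\le L^2\sqrt{G/N}+4G/N\le\Lambda^{-1/3}.$$
We used $G/N\le2L^5/\Lambda$. Also $\sum_s\zeta_s^2\le L^2G/N\le\Lambda^{-1/2}$. The choice $\omega_s=1$ gives (a).

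For (b) let $c$ also denote the event $\{x_{C_j}=c\}$. Then
$$\ln\xi_s(y)=\ln\Big(1+\frac{\zeta_s(y)}{r_s(y)}\Big)-\ln\Big(1+\frac{\zeta_s(c)}{r_s(c)}\Big).$$
Use $\omega_s=\min(1,\theta/r_s)$ for each of the two events, and $|\ln(1+w)-w|\le w^2$ for $|w|\le1/2$. We obtain
$$|\ln M_t(y)|\le2\Lambda^{-1/3}/\theta+2\Lambda^{-1/2}/\theta^2\le\Lambda^{-1/4}.$$

For (c) note that the mean fitness lies in $[0,n]$. By (a), the sampling errors change it by at most $2^kn$ in total. Lemma 1(b) therefore gives $\sum_{s<t}\eta_sv_s^2=O(n(1+\beta_t))$. By (5) and Cauchy–Schwarz,
$$t\le2\Lambda\sum_{s<t}\eta_sv_s\le2\Lambda\Big(\beta_t\sum_{s<t}\eta_sv_s^2\Big)^{1/2}=O(\Lambda(1+\beta_t)\sqrt n).\qquad◇$$

**Proof of theorem 2:** Work on the event of lemma 2, and let $\bar\beta=\ln\Lambda/(60kd)$. We show by induction that $t\le\tau$ and $|\ln M_t(y)|\le\Lambda^{-1/4}$ for all cells, as long as $\beta_t\le\bar\beta$.

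Suppose this holds up to time $t$, and $\beta_{t+1}\le\bar\beta$. Changing the variables of one scope affects at most $kd$ scopes. By (4), every cell has probability at least
$$2^{-k}e^{-kd(\bar\beta+2)}\ge\theta$$
under both $q_t$ and $r_t$. Hence $\sigma^2=\sum_j\mathbb EA_j^2\ge\theta\sum_ja_j^2$, and $q_t$ is tame. Lemma 2(c) gives $t<G$, so $t+1\le\tau$. Lemma 2(b) completes the induction.

The form of $q_t$ now follows from (4), and the bound on $t$ from lemma 2(c). Finally, $\mathbb E_{q_t}\ln(q_t(x^*)/q_t(x))$ is at most the entropy of $q_t$, for any optimum $x^*$. So
$$\beta_t(\max f-\mathbb E_{q_t}f)\le n\ln2+2m\Lambda^{-1/4}\le n.\qquad◇$$

### A.2 Rare cells

For a rare cell $\xi_t$ is neither concentrated nor unbiased. The next lemma shows that the concavity of $\sqrt{\xi_t}$ almost pays for the bias, however few points enter the estimate.

We call a model *local* if the following holds for every $j$ and any two cells of scope $j$ with positive probability. The two conditional laws of $F_j$ can be coupled so that the values differ by at most $L^4$, except with probability $e^{-L^4/2}$. A local model has $a_j\le L^4+1$, so it is tame.

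**Lemma 3** *Let $t_1$ be a stopping time. Let $\tau'$ be the first $t\ge t_1$ at which $q_t$ is not local, or $G$ if that is smaller. There is an event $\mathcal N$ of negligible probability such that, for every set $J$ of scopes, every string $x$ and every $\lambda>0$,*
$$\Pr\Big(\mathcal N^c,\ \exists t\in[t_1,\tau']:\ \prod_{j\in J}\prod_{s=t_1}^{t-1}\xi_s(y_j(x))\ge e^{2\lambda+2|J|/L}\Big)\le e^{-\lambda}.$$

**Proof:** Fix a generation with a local model $q$ and a step satisfying (5). Let $K_i$ be the number of times $X^i$ is selected, and $W_i=W(X^i)$.

*Making the points independent.* Given the points and the $K_i$, draw $U$ from the gamma distribution with shape $N$ and rate $\sum_iW_i$. Write $\psi_K(w)=e^{-w}w^K/K!$. Multiplying the multinomial and gamma densities shows that $(X,K,U)$ has density
$$\frac Nu\,1\Big\{\sum_iK_i=N\Big\}\prod_{i=1}^Nq(X^i)\,\psi_{K_i}(uW_i).\tag{7}$$
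Let $\mathbb P_u$ be the law under which the pairs $(X^i,K_i)$ are independent, $X^i$ has law $q$, and $K_i$ is Poisson with mean $uW_i$. By lemma 1(a), w.o.p. $U\in[1/4,4]$. By (7), an event that is negligible under $\mathbb P_u$, uniformly for $u\in[1/4,4]$, is also negligible for the algorithm. From now on $u$ lies in this interval.

Reveal first $U$ and $K$, then block $B_1$ of all points, then block $B_2$, and so on. Let $\mathcal F_j$ be the information after block $j$. By (7) the points are conditionally independent at each stage.

Fix a cell $y=(c,b)$ of scope $j$. If $q(y)=0$ or $q(b\mid c)=1$, then $\xi(y)\le1$. Otherwise $p=q(b\mid c)$ lies in $[1/N,1-1/N]$. Let $I$ be the set of indices with $X^i_{C_j}=c$. For $i\in I$, the probability that $X^i_{B_j}=b$ given $\mathcal F_{j-1}$ is
$$P_i=\frac{p\,g_i(b)}{\sum_{b'}q(b'\mid c)\,g_i(b')},\qquad g_i(b')=\mathbb E_q\big[\psi_{K_i}(uW)\,\big|\,x_{D_{j-1}}=X^i_{D_{j-1}},\ x_{B_j}=b'\big].$$
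The same formula holds under $\mathbb P_u$.

*Each $P_i$ is close to $p$.* Call $i$ *regular* if
$$K_i\le L^2\quad\text{and}\quad q\big(W\notin[1/2,2]\,\big|\,x_{D_{j-1}}=X^i_{D_{j-1}}\big)\le e^{-L^5}.$$
By lemma 1(a), Markov's inequality and the Poisson tail bound, w.o.p. all indices are regular. For $K\le L^2$ and $w\in[1/8,8]$ we have
$$\psi_K(w)\ge e^{-L^3},\qquad\Big|\frac{d\ln\psi_K}{d\ln w}\Big|=|K-w|\le L^2.$$

Let $i\in I$ be regular, and take two values $b',b''$ of positive conditional probability. Couple the two laws of $F_j$ by locality, and use the same value of $f-F_j$ for both. Except with probability $e^{-L^4/2}+2Ne^{-L^5}$, both values of $uW$ lie in $[1/8,8]$ and their logarithms differ by at most $\bar\eta L^4$. Since $\psi_K\le1$ and $g_i(b'')\ge e^{-L^3}/2$, we get $g_i(b')/g_i(b'')\le e^{2\bar\eta L^6}$. So the odds of $P_i$ and $p$ differ by at most this factor, and
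$$|P_i-p|\le\kappa p(1-p),\qquad\kappa=3\bar\eta L^6.\tag{8}$$

*Their average is closer to the correct value.* Put $\pi=r(b\mid c)$. Under $\mathbb P_u$,
$$\mathbb E[K_i1_{i\in I}]=u\,r(c),\qquad\mathbb E[K_i1_{i\in I}P_i]=u\,r(y).$$
Thus the independent variables $Z_i=K_i1_{i\in I}(P_i-\pi)$ have mean zero. Irregular indices contribute negligibly to these expectations, by Cauchy–Schwarz and $\mathbb EK_i^2=O(1)$. Also $r(c)\ge1/(4N)$ and $\kappa p(1-p)\ge e^{-3L}$. Averaging (8) therefore gives $|\pi-p|\le2\kappa p(1-p)$. For regular $i$ it follows that
$$|Z_i|\le z_0:=3\kappa L^2p(1-p).$$

Let $N_c=\sum_{i\in I}K_i$. Let $\mu$ be the expected number, under $\mathbb P_u$, of $i\in I$ with $K_i\ge1$. Apply Bernstein's inequality to the $Z_i$, with the irregular ones replaced by zero. W.o.p. it gives $|\sum_iZ_i|\le z_0(L\sqrt\mu+L^2)$. Chernoff's inequality gives $\mu\le2N_c+L^2$ w.o.p. Consequently, w.o.p. either $N_c=0$ or $\bar p=\sum_{i\in I}K_iP_i/N_c$ satisfies
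$$|\bar p-\pi|\le\frac{\kappa L^5p(1-p)}{\sqrt{N_c}}.\tag{9}$$
By (7) this also holds w.o.p. for the algorithm.

*The square root.* The conditions that $U\in[1/4,4]$, that all indices are regular, and that $N_c=0$ or (9) holds are all determined by $\mathcal F_{j-1}$. Assume them. If $N_c=0$, then $\xi(y)=0$. Otherwise $\xi(y)=\hat p/\pi$, where
$$\hat p=\frac1{N_c}\sum_{i\in I}K_i1\{X^i_{B_j}=b\}.$$
Given $\mathcal F_{j-1}$, this variable has mean $\bar p$ and variance at least $p(1-p)/(2N_c)$. Both $\bar p$ and $\pi$ lie in $[p/2,2p]$. As $|\sqrt{\hat p}-\sqrt{\bar p}|\ge|\hat p-\bar p|/2$, the conditional expectation satisfies
$$\mathbb E\sqrt{\hat p/\bar p}=1-\frac{\mathbb E(\sqrt{\hat p}-\sqrt{\bar p})^2}{2\bar p}\le1-\frac{1-p}{32N_c}.$$
Together with (9) this yields
$$\mathbb E\big[\sqrt{\xi(y)}\,\big|\,\mathcal F_{j-1}\big]\le\exp\Big((1-p)\Big(\frac{\kappa L^5}{\sqrt{N_c}}-\frac1{32N_c}\Big)\Big)\le e^{8\kappa^2L^{10}}\le e^{1/(LG)}.$$

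Let $\mathcal N$ be the event that (5) or one of the above conditions fails, for some cell and some generation in $[t_1,\tau')$. Its probability is negligible. Multiply the factors $e^{-1/(LG)}\sqrt{\xi_s(y_j(x))}$, $j\in J$, in the order in which they are revealed. Stop at $\tau'$, and set the product to zero as soon as a condition fails. This is a nonnegative supermartingale that starts at $1$ and has at most $G|J|$ factors. The maximal inequality proves the lemma. ◇

### A.3 Clusters of wrong scopes

We now use the hypotheses of theorem 1. They imply $1/\Delta\le L$. Scope $j$ is *wrong* in $x$ if $x_{S_j}\ne x^*_{S_j}$, and $\mathcal E_j$ denotes this event. Put
$$\beta^*=\frac{15d\ln L}{\Delta},\qquad\rho=L^{-14},\qquad c_1=2\ln(2c_0)+2.$$

**Lemma 4** *Let $\beta_t\ge\beta^*$ and $0\le h\le2L^2$. Suppose that for all $j$, all connected $J$ and all $x$,*
$$M_t(y_j(x^*))\ge1/e,\qquad\prod_{i\in J}M_t(y_i(x))\le e^{h+c_1|J|}.\tag{10}$$
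*Then the following hold.*

*(a) $q_t(\mathcal E_j)=O(e^{h-\beta_t\Delta/d})$.*

*(b) The model $q_t$ is local.*

*(c) If $q_t(\mathcal E_i)\le\rho$ for all $i$ and (5) holds, then $r_t(\mathcal E_j)\le q_t(\mathcal E_j)+\eta_tL^9\rho^2$.*

**Proof:** We drop the index $t$. Let $J$ be connected, and suppose that no neighbor of $J$ outside $J$ is wrong in $x$. Every variable shared by $J$ and its complement occurs in such a neighbor, so it has its optimal value. Let $x^J$ equal $x$ on $V(J)$ and $x^*$ elsewhere. Let $x^{-J}$ equal $x^*$ on $V(J)$ and $x$ elsewhere. Comparing scope by scope gives
$$q(x)q(x^*)=q(x^J)q(x^{-J}),\qquad f(x)+f(x^*)=f(x^J)+f(x^{-J}).\tag{11}$$
For fixed values on $V(J)$ the map $x\mapsto x^{-J}$ is injective. By (4) and (10), the total probability of all such $x$ is therefore at most
$$\frac{q(x^J)}{q(x^*)}\le\exp\big(h+(c_1+1)|J|-\beta\Delta\operatorname{dist}(x^J,x^*)\big).\tag{12}$$

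(a) Let $J$ be the component of $j$ among the wrong scopes. Then $\operatorname{dist}(x^J,x^*)\ge|J|/d$. Sum (12) over the at most $c_0^\ell$ choices with $|J|=\ell$. Since $\beta\Delta/d\ge15\ln L$, the resulting geometric series is at most twice its first term.

(b) Draw $x$ and $x'$ independently from $q$. Mark $j$ and every scope that is wrong in $x$ or in $x'$. Let $J$ be the component of $j$ among the marked scopes. The two strings together have at least $(|J|-1)/d$ wrong bits in $V(J)$. Applying (12) to both gives
$$\Pr(|J|>L^4)\le\sum_{\ell>L^4}c_0^{2\ell}\,e^{2h+2(c_1+1)\ell-15(\ell-1)\ln L}\le e^{-L^4}.\tag{13}$$

Now exchange the two strings outside $V(J)$. In each scope the two configurations are either kept or exchanged. So this involution preserves the probability of the pair, the set $J$, and the two cells of scope $j$. Let $\tilde x$ equal $x'$ on $V(J)$ and $x$ elsewhere. Given the two cells of scope $j$, the string $\tilde x$ has the same law as $x'$. It agrees with $x$ on every scope outside $J$, so $|F_j(x)-F_j(\tilde x)|\le|J|$. Conditioning on the two cells multiplies the bound (13) by at most $N^2$. This is the required coupling.

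(c) Using the same involution,
$$r(\mathcal E_j)-q(\mathcal E_j)=\mathbb E\big[W(x)-W(x');\ x\in\mathcal E_j,\ x'\notin\mathcal E_j\big]=\mathbb E\big[W(x)-W(\tilde x);\ x\in\mathcal E_j,\ x'\notin\mathcal E_j\big].$$
The pairs with $|J|>L^4$ or $W(x)>2$ contribute at most a negligible amount, by (13), lemma 1(a) and Cauchy–Schwarz. For the other pairs the integrand is at most $2\eta L^4$.

Let $J_0\subseteq J$ be the component of $j$ among the scopes wrong in $x$. Suppose $x'$ has no wrong scope in $J_0$ or adjacent to it. Then $J=J_0$ and $\tilde x=x^{-J}$. By (11) we have $f(\tilde x)\ge f(x)$, so the integrand is not positive. Given $x$ with $|J_0|\le L^4$, the opposite case has probability at most $(kd+1)L^4\rho$. The expectation is thus at most $2(kd+1)\eta L^8\rho^2$ plus a negligible term. Since $\eta\ge e^{-L}$, the claim follows. ◇

**Proof of theorem 1:** Let $t_1$ and $t_2$ be the first times with $\beta_t\ge\beta^*$ and $\beta_t\ge L^4$. We work on the event of lemma 2. For large $\alpha$ we have $\beta^*+1\le\ln\Lambda/(60kd)$. So the proof of theorem 2 shows that $t_1\le\tau$, that $|\ln M_{t_1}(y)|\le\Lambda^{-1/4}$ for all cells, and that $r_s(y)\ge\theta$ for $s<t_1$. Lemma 4(a) with $h=0$ gives
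$$q_{t_1}(\mathcal E_j)=O(L^{-15})\le\rho/4.$$

Apply lemma 3 to every connected $J$ and all values on $V(J)$, with $\lambda=L^2+|J|\ln(2c_0)$. Apart from $\mathcal N$, the failure probabilities sum to at most $ne^{-L^2}$. So we may assume that the second inequality in (10) holds with $h=2L^2$ for all $t\in[t_1,\tau']$.

We show by induction that for $t_1\le t\le t_2$,
$$t\le\min(\tau,\tau'),\qquad\text{(10) holds with }h=2L^2,\qquad q_t(\mathcal E_j)\le\rho\ \text{ for all }j.$$
This is true at $t_1$. Suppose it is true up to some $t<t_2$. By lemma 4(b) the model $q_t$ is local, hence tame. By lemma 2(c) we have $t<G$. Therefore $t+1\le\min(\tau,\tau')$.

Lemma 4(c) gives $r_s(y_j(x^*))\ge1/2$ for $t_1\le s\le t$. So lemma 2(b) gives the first inequality in (10) at time $t+1$. The second holds because $t+1\le\tau'$. Finally, lemmas 4(c) and 2(a) give
$$q_{t+1}(\mathcal E_j)\le\rho/4+(L^4+1)L^9\rho^2+2\Lambda^{-1/3}\le\rho.$$
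This completes the induction.

At time $t_2\le G$, lemma 4(a) yields
$$q_{t_2}(\mathcal E_j)=O(e^{2L^2-L^3/d})<1/N.$$
These probabilities are multiples of $1/N$, so they vanish. Hence $q_{t_2}(x^*)=1$. The total failure probability is negligible, and therefore less than $\delta$. ◇

## B Proof of theorem 4

Let $\ell=\lceil20L\rceil$. Take a block of $2\ell+1\le50L$ variables $z_0,\dots,z_\ell,u_1,\dots,u_\ell$, with scopes $\{z_{i-1},u_i,z_i\}$. Say that gate $i$ is violated if $z_i\ne z_{i-1}u_i$. On the block use the function
$$\phi=\frac{z_\ell}{100}-\frac12\cdot(\text{number of violated gates}).$$
Each remaining variable $x_i$ forms its own scope, with sub-function $x_i$. After adding $1/2$ per gate, we have an ADF of type $(3,2)$ with the RIP.

A block string is determined by $z_0$, the $u_i$ and its set of violated gates. So $2^{\ell+1}$ block strings violate no gate. Among them only the string of ones, $w^*$, has $z_\ell=1$. Hence $1/(5000L)$ is a growth constant.

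Every model is local, since $0\le F_j\le\ell\le L^4$. Thus $\tau=G$. The block is independent of the other variables under $q_t$. Write $M_t(w)$ for the product of $M_t$ over the cells of a block string $w$. Then
$$q_t(w)=\frac{e^{\beta_t\phi(w)}M_t(w)}{Z_t},\qquad Z_{t+1}=Z_t\,\mathbb E_{q_t}e^{\eta_t\phi}.$$
Let $T_1$ and $T_2$ be the first times with $\beta_t\ge10\ln L$ and $\beta_t\ge20\ell$. We work on the event of lemma 2, where $T_2\le G$.

We first bound $Z_t$ from below. For $t\le T_1$ the proof of theorem 2 gives $M_t(w)\in[1/e,e]$, so $Z_t\ge2^{\ell+1}/e$. At time $T_1$, with $\beta=\beta_{T_1}$, the expected number of violated gates is at most
$$e^{2+\beta/100}\,\ell e^{-\beta/2}(1+e^{-\beta/2})^{\ell-1}\le1/L.$$
Passing from $q_t$ to $r_t$ cannot lower the mean of $\phi$. By lemma 2(a), the sampling errors after $T_1$ lower it by at most $16\ell\Lambda^{-1/3}\le1/L$ in total. So $\mathbb E_{q_t}\phi\ge-2/L$ between $T_1$ and $T_2$, and Jensen's inequality gives $Z_{t+1}\ge Z_te^{-2\eta_t/L}$ there. Therefore
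$$\ln Z_t\ge\ell\ln2-O(1)\ge0.6\,\ell\qquad\text{for all }t\le T_2.$$

Next apply lemma 3 from time $0$, with $\lambda=\ell/10$ for $w^*$ and $\lambda=1.5\,\ell$ for every other block string. Except with probability $O(e^{-2L})$, we have for all $t\le T_2$
$$M_t(w^*)=O(e^{0.2\ell}),\qquad M_t(w)=O(e^{3\ell})\ \text{ for all }w.$$
It follows that $q_t(w^*)=O(e^{0.2\ell+0.2\ell-0.6\ell})=O(e^{-4L})$ for all $t\le T_2$.

Every other block string with $z_\ell=1$ has $\phi\le-0.49$. At time $T_2$ these strings have total probability $O(4^\ell e^{3\ell-9.8\ell})$. Hence $q_{T_2}(z_\ell=1)<1/N$, and the value $z_\ell=1$ is lost forever.

Before that time at most $2NG\le2e^{2L}$ points are drawn. The probability that one of them contains $w^*$ while the bound on $q_t(w^*)$ holds is $O(e^{-2L})$. All failure probabilities together are less than $\delta$. ◇
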